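# Large steps for sufficient linear complementarity problems: how much a wide neighbourhood can save, and why the saving is hard to find

Claude

*Autonomous unpublished manuscript*

**Keywords:** Interior-point algorithm; $P_*(\kappa)$-linear complementarity problem; Wide neighbourhood; Straight line complexity; Hardness of approximation

**Abstract.** We compare large-step and short-step interior-point algorithms for $P_*(\kappa)$-linear complementarity problems instance by instance. The algorithms start from a central point and move along line segments that stay in a neighbourhood of the central path. We give an algorithm in a narrow neighbourhood whose number of steps is at most $O\big(n^{3/2}\sqrt{1+\kappa}\,\log\frac{n(1+\kappa)}{\beta}\big)$ times the least possible number in the wide neighbourhood $\mathcal D_\varphi(\beta)$. We then show that the square root is unavoidable in two senses. First, for any two widths there are triangular problems on which one step in the wider neighbourhood achieves what takes $\sqrt\kappa/n^{O(1)}=2^{\Omega(n)}$ steps in the narrower one. The predictor-corrector algorithm of Illés, Rigó and Török, with corrector steplengths in $[0,1]$, needs only polynomially many iterations on these problems. Second, for every fixed $\delta\in(0,1/2)$, it is hard to approximate the least number of steps within $(1+\kappa)^{1/2-\delta}$ times a polynomial in the input length. This task is NP-hard for polynomially bounded $\kappa$ and PSPACE-hard in general. Hence, unless $\mathrm P=\mathrm{NP}$, no path-following algorithm with polynomial-time steps is always within a polynomial factor of the best trajectory, in contrast to linear optimization.

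## 1. Introduction

*Interior-point algorithms* (IPAs) are a main tool for *linear complementarity problems* (LCPs) with sufficient matrices. Väliaho [1] proved that these matrices are exactly the $P_*(\kappa)$-matrices of Kojima et al. [2], whose IPA needs $O((1+\kappa)\sqrt n\,L)$ iterations on an input of length $L$. The least valid $\kappa$, called the handicap, can be exponential in $n$, see de Klerk and E.-Nagy [3]. Recently, E.-Nagy and Végh [4] replaced the handicap by its infimum over row scalings. Ma, Végh and Vladu [5] reduced the dependence on $\kappa$ from linear to $\sqrt{1+\kappa}$.

Short-step IPAs stay in a narrow neighbourhood of the central path, while large-step IPAs use a wide one. Potra and Liu [6] gave *predictor-corrector* (PC) IPAs for sufficient LCPs in a wide neighbourhood. Illés, Rigó and Török [7] combined this approach with Darvay's *algebraic equivalent transformation* [8] and introduced the neighbourhoods $\mathcal D_\varphi(\beta)$. The large-step bounds of Ai and Zhang [9] and Potra [10] match the classical short-step bound, but do not improve on it.

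Experiments suggest a real advantage. On a triangular matrix with exponential handicap, the large-step IPAs tested in [7] beat a short-step IPA, and their iteration counts appeared unrelated to $\kappa$. The authors asked for an analysis of this behaviour and for the parameter values that give polynomial complexity. This leads to two questions about individual instances. How many steps can a wider neighbourhood save? Can an algorithm always realize the saving?

For *linear optimization* (LO) the answers are known. Allamigeon et al. [11] obtained lower bounds by counting the segments of polygonal curves in a wide neighbourhood. Allamigeon, Dadush, Loho, Natura and Végh [12] called the least such count the *straight line complexity*. They gave an IPA in a narrow neighbourhood that matches it up to a factor $O(n^{3/2}\log n)$ for fixed widths. Thus, in LO, the width matters only polynomially, and one IPA is nearly optimal on every instance.

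We show that both conclusions fail for sufficient LCPs, the second one assuming $\mathrm P\ne\mathrm{NP}$. In both cases we determine the exponent of $\kappa$ that governs the failure. All results concern polygonal trajectories from a central starting point.

1. A wide neighbourhood saves at most a factor $O\big(n^{3/2}\sqrt{1+\kappa}\log\frac{n(1+\kappa)}\beta\big)$ over an explicit IPA in a narrow neighbourhood (Theorem 4.1).
2. Every fixed widening, however small, can save a factor $\sqrt\kappa/n^{O(1)}=2^{\Omega(n)}$. The PC IPA of [7], with corrector steplengths in $[0,1]$, realizes this saving on our instances (Theorem 6.2).
3. Unless $\mathrm P=\mathrm{NP}$, no IPA with polynomial-time steps has a guarantee of the first kind with an exponent of $1+\kappa$ below $1/2$. Even estimating the least number of steps to that accuracy is NP-hard for polynomially bounded $\kappa$, and PSPACE-hard in general (Theorem 7.2).

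To our knowledge, these are the first exponential separation between large-step and short-step IPAs and the first hardness results for shortest interior-point trajectories. Hardness results of this kind are known for simplex paths, see [13,14]. Our hard instances are unit lower triangular, like the test matrix in [7], so they can be solved by substitution. The lower bounds therefore concern path-following, not the complexity of the LCP itself.

We use several earlier ideas. The first result adapts the polarization and singular value arguments of [12], the trust-region step of Lan, Monteiro and Tsuchiya [15], and the use in [5] of a theorem of Rump [16]. The other two results use Murty's exponential example for pivoting methods [17]. The new device is to connect that example to a given system through gates. It then acts as an obstacle in a prescribed part of the neighbourhood and leaves the Newton systems well conditioned away from that part.

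Section 2 gives the definitions. Sections 3 and 4 present and analyse the new IPA. Section 5 constructs the obstacle. Sections 6 and 7 prove the separation and the hardness results, and Section 8 concludes.

Products, quotients, square roots and absolute values of vectors are componentwise, and $e$ is the all-one vector. The Euclidean norm is $\|\cdot\|$. The smallest and largest components of a vector $p$ are $p_{\min}$ and $p_{\max}$. We assume $n\ge2$.

## 2. Linear complementarity problems and neighbourhoods

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $z=(x,s)$ with
$$-Mx+s=q,\qquad x,s\ge0,\qquad xs=0.$$
Let $\mathcal A$ be the affine space defined by the first equation. Let $\mathcal L=\{(\Delta x,M\Delta x)\}$ be its space of directions and $\mathcal F^+$ the set of its positive points. We call $(x_i,s_i)$ a *pair*. For $z\in\mathcal F^+$ we write $p=xs$ for the *products*, $g=x^Ts$ for the *gap*, and $u=np/g$. The point is *central* if $u=e$.

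**Definition 2.1.** (Kojima et al. [2]) Let $\kappa\ge0$. The matrix $M$ belongs to $P_*(\kappa)$ if every $(\Delta x,\Delta s)\in\mathcal L$ satisfies
$$\sum_{i:\,\Delta x_i\Delta s_i<0}|\Delta x_i\Delta s_i|\le(1+4\kappa)\sum_{i:\,\Delta x_i\Delta s_i>0}\Delta x_i\Delta s_i .\tag{2.1}$$

For $\tau,\beta\in(0,1)$ we use the narrow neighbourhood and the wide neighbourhood of [7] with $\varphi(t)=\sqrt t$:
$$\mathcal N_2(\tau)=\{z\in\mathcal F^+:\|u-e\|\le\tau\},\qquad \mathcal D_\varphi(\beta)=\{z\in\mathcal F^+:\sqrt u\ge\beta e\}.$$
A smaller $\beta$ gives a wider neighbourhood. If $\tau\le1-\beta^2$, then $\mathcal N_2(\tau)\subseteq\mathcal D_\varphi(\beta)$.

**Definition 2.2.** Fix a central starting point $z^0$. A *trajectory* in a neighbourhood $\mathcal N$ is a polygonal curve that starts at $z^0$ and is contained in $\mathcal N$. Its segments are its *steps*. For $\varepsilon>0$, let $T(\mathcal N,\varepsilon)$ be the least number of steps of a trajectory in $\mathcal N$ that ends with gap at most $\varepsilon$.

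The directions of the steps are arbitrary, and the gap need not decrease along a trajectory.

We write the Newton system at $z\in\mathcal F^+$ in the relative form
$$\Delta z=(\Delta x,\Delta s)\in\mathcal L,\qquad \frac{\Delta x}{x}+\frac{\Delta s}{s}=h.\tag{2.2}$$
The following estimates are standard.

**Lemma 2.3.** Let $M\in P_*(\kappa)$ and $z,z'\in\mathcal F^+$, with products $p,p'$ and gaps $g,g'$.

(a) System (2.2) has a unique solution, and $\|\Delta z/z\|_\infty\le\sqrt{(1+2\kappa)g/p_{\min}}\,\|h\|_\infty$.

(b) $\|(x-x')(s-s')\|_1\le(2+4\kappa)\|\sqrt p-\sqrt{p'}\|^2$.

(c) $\|z'/z\|_\infty\le(3+4\kappa)(g+g')/p_{\min}$.

(d) If $\|p/\mu-e\|\le\tau/2$ for some $\mu>0$, then $z\in\mathcal N_2(\tau)$.

**Proof.** (a) We have $\Delta x_i\Delta s_i\le p_ih_i^2/4$, so (2.1) gives $\Delta x^T\Delta s\ge-\kappa\sum_i p_ih_i^2$. Hence
$$\sum_ip_i\Big(\frac{\Delta x_i^2}{x_i^2}+\frac{\Delta s_i^2}{s_i^2}\Big)=\sum_ip_ih_i^2-2\Delta x^T\Delta s\le(1+2\kappa)\,g\,\|h\|_\infty^2 .$$
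The case $h=0$ shows that the system is nonsingular.

(b) The arithmetic-geometric mean inequality gives
$$(x_i-x_i')(s_i-s_i')=p_i+p_i'-(x_is_i'+x_i's_i)\le\big(\sqrt{p_i}-\sqrt{p'_i}\big)^2.$$
Now apply (2.1).

(c) The same identity and (b) give $x_is_i'+x_i's_i\le(3+4\kappa)(g+g')$. Divide by $p_i$.

(d) The mean of $p/\mu$ is at least $1/2$, and subtracting the mean from $p/\mu-e$ does not increase its norm. □

## 3. New interior-point algorithm

In this section and the next, $M\in P_*(\kappa)$ and $\tau\in(0,1)$ is a constant. Put
$$K=\sqrt{1+4\kappa},\qquad \sigma=\frac{\tau}{10^6n^2K},\qquad\theta=\frac{\tau}{8K\sqrt n},\qquad \operatorname{err}(z,\mu)=\Big\|\frac{xs}\mu-e\Big\|_\infty .$$

### 3.1. Short step

**Theorem 3.1.** (Rump [16]; see also [5, Theorem 2.10]) Let $B$ be a real square matrix and $\rho>0$. Suppose that $|Bv|=\lambda|v|$ has no real solution with $v\neq0$ and $\lambda>\rho$. Then, for distinct indices $i_1,\dots,i_l$,
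$$|B_{i_1i_2}B_{i_2i_3}\cdots B_{i_li_1}|\le\big((3+2\sqrt2)\rho\big)^l.$$

The weighted norm in the next proof is an idea of Ma, Végh and Vladu [5]. We prove the simple version that we need.

**Lemma 3.2.** Let $z\in\mathcal F^+$, $\operatorname{err}(z,\mu)\le4\sigma$ and $(1-\sigma)\mu\le\mu'\le\mu$. Then $O(\log(1/\sigma))$ Newton systems yield a point $z'\in\mathcal F^+$ with $\operatorname{err}(z',\mu')\le\sigma$.

**Proof.** Let $B$ be the matrix that maps $h$ to $\Delta x/x$ in (2.2). If $y=Bv$, the corresponding direction has $\Delta x_l\Delta s_l=p_ly_l(v_l-y_l)$. Note that $p_{\max}\le2p_{\min}$.

Let $i\ne j$ and $|\alpha|\le1/K$, and obtain $B'$ by adding $\alpha$ to the entry $B_{ji}$. We claim that Theorem 3.1 applies to $B'$ with $\rho=4$. Suppose that $|B'v|=\lambda|v|$ with $\lambda>4$, and put $y=Bv$. For $l\ne j$ we have $|y_l|=\lambda|v_l|$, so $y_l(v_l-y_l)\le-12v_l^2$. If $y_j(v_j-y_j)>0$, then $|y_j|<|v_j|$. In that case $|y_j+\alpha v_i|=\lambda|v_j|$ gives $3|v_j|\le|v_i|/K$, and so $y_j(v_j-y_j)\le v_i^2/(36K^2)$.

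In either case, (2.1) yields $12\sum_{l\ne j}v_l^2\le v_i^2/18$. Hence $v_l=0$ for all $l\neq j$. Then also $|y_j|=\lambda|v_j|$, and (2.1) forces $v_j=0$. This proves the claim.

Give the arc $(i,l)$ the weight $|B_{il}|/24$, and multiply weights along walks. Taking $\alpha=0$ shows that every cycle has weight at most $1$. Now take $\alpha=\pm1/K$ so that $|B'_{ji}|\ge1/K$. Closing a simple path from $i$ to $j$ with this entry shows that the path has weight at most $24K$. Let $w_i$ be the largest weight of a walk starting at $i$, where the empty walk has weight $1$. Then
$$1\le w_i\le24K,\qquad |B_{il}|w_l\le24w_i .$$

In the norm $\|h\|_w=\|h/w\|_\infty$, the matrices $B$ and $I-B$ have norm at most $24n$ and $25n$. Thus the bilinear map $Q(h,h')=(Bh)(h'-Bh')$ has norm at most $\nu=14400\,n^2K$. The vector $r=\mu'e/p-e$ satisfies $\|r\|_w\le5\sigma\le1/(8\nu)$. Hence $h\mapsto r-Q(h,h)$ maps the ball of radius $1/(4\nu)$ into itself and has Lipschitz constant at most $1/2$ there.

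Let $h^m$ be the iterates of this map from $h^0=0$. The point
$$\big(x(e+Bh^m),\ s(e+h^m-Bh^m)\big)$$
lies in $\mathcal A$. It is positive, because its relative changes are at most $24K\cdot25n/(4\nu)<1$. Its products are $\mu'e+p(h^m-h^{m+1})$, and $\|h^m-h^{m+1}\|_\infty\le2^{-m}$. □

**Lemma 3.3.** Let $z\in\mathcal F^+$ and $\operatorname{err}(z,\mu)\le4\sigma$. Then $O(n^{3/2})$ applications of Lemma 3.2 give a point $z'$ with $\operatorname{err}(z',(1-\theta)\mu)\le\sigma$. The segment $[z,z']$ lies in $\mathcal N_2(\tau)$.

**Proof.** The first claim follows from $\theta/\sigma=O(n^{3/2})$. Since $|p_i-p_i'|\le2\theta\mu$, Lemma 2.3(b) gives
$$\|(x-x')(s-s')\|_1\le2K^2\cdot4n\theta^2\mu=\tau^2\mu/8.$$
The products at $(1-t)z+tz'$ are $(1-t)p+tp'-t(1-t)(x-x')(s-s')$. After division by $(1-t\theta)\mu$, their Euclidean distance from $e$ is at most $4\sigma\sqrt n+\tau^2/16\le\tau/2$. Apply Lemma 2.3(d). □

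### 3.2. Long step

A set $J\subseteq\{1,\dots,2n\}$ has *degree* $d\in\{1,2\}$ if it contains exactly $d$ coordinates of every pair. For such a set, consider the LO problem
$$\min\big\{\rho:\ z'\in\mathcal A,\quad|z_j'|\le\rho z_j\ (j\in J),\quad|z_j'-z_j|\le\sigma z_j\ (j\notin J)\big\}.\tag{3.1}$$

**Lemma 3.4.** Let $z\in\mathcal F^+$ with $\operatorname{err}(z,\mu)\le\sigma$, and let $(\rho,z')$ be feasible for (3.1). If $0<t\le1$ and $t\ge\rho/\sigma$, then $z(t)=tz+(1-t)z'$ lies in $\mathcal N_2(\tau)$ and $\operatorname{err}(z(t),t^d\mu)\le4\sigma$.

**Proof.** The coordinate $z_j(t)$ equals $tz_j$ for $j\in J$ and $z_j$ for $j\notin J$, up to a factor in $[1-\sigma,1+\sigma]$. So the products lie between $(1-\sigma)^3t^d\mu$ and $(1+\sigma)^3t^d\mu$. Apply Lemma 2.3(d). □

---

**Algorithm 1:** Interior-point algorithm with short and long steps.

**Input:** $\kappa$ with $M\in P_*(\kappa)$, a central point $z^0$, and $\varepsilon>0$.

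Set $z:=z^0$ and $\mu:=x^Ts/n$.

**while** $x^Ts>\varepsilon$ **do**

- Step 1. Solve (2.2) with $h=-e$, and set $J:=\{j:\Delta z_j/z_j\le-1/4\}$.
- Step 2 (long step). If $J$ has degree $d\in\{1,2\}$, solve (3.1) and set $t:=\max\{\rho/\sigma,\ \varepsilon/(4n\mu)\}$. If moreover $t<1$, set $z:=tz+(1-t)z'$ and $\mu:=t^d\mu$.
- Step 3 (short steps). Take $\lceil1/\theta\rceil$ steps by Lemma 3.3, multiplying $\mu$ by $1-\theta$ each time.

**end**

---

## 4. Analysis of the algorithm

Algorithm 1 does not use $\beta$, so the following bound holds for all widths simultaneously.

**Theorem 4.1.** Let $M\in P_*(\kappa)$, let $z^0$ be central, and fix $\tau\in(0,1)$. Algorithm 1 follows a trajectory in $\mathcal N_2(\tau)$. For every $\beta\in(0,1)$ it stops after at most
$$O\Big(n^{3/2}\sqrt{1+\kappa}\,\log\frac{n(1+\kappa)}{\beta}\Big)\cdot T(\mathcal D_\varphi(\beta),\varepsilon)$$
steps. It solves $O(n^{3/2}\log(n(1+\kappa)))$ Newton systems per step and at most one LO problem per main iteration.

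**Proof.** Call the point at the start of a main iteration an *iterate*. By Lemmas 3.3 and 3.4, the trajectory lies in $\mathcal N_2(\tau)$ and every iterate has $\operatorname{err}(z,\mu)\le\sigma$. The gap at least halves from one iterate to the next, and a main iteration has $O(K\sqrt n)$ steps.

Put $\Gamma=n(1+\kappa)/\beta$. We write $a\lesssim b$ if $a\le\Gamma^{O(1)}b$, and $a\approx b$ if also $b\lesssim a$. A set of iterates whose gaps agree up to $\approx$ has $O(\log\Gamma)$ members.

Take a trajectory in $\mathcal D_\varphi(\beta)$ with the least number of steps, and split each step at its midpoint. By continuity, we can assign to each iterate a point of this trajectory with the same gap. It suffices to show that each half-step receives $O(n\log\Gamma)$ iterates.

*Dividing a half-step.* Write the half-step as $w(t)=(1-t)\bar w+t\hat w$ with $0\le t\le1/2$. Then $w_j(t)$ is within a factor $2$ of $\max\{\bar w_j,t\hat w_j\}$. Cut the interval at the points $\bar w_j/\hat w_j$. On each of the at most $2n+1$ pieces, $w_j(t)$ is within a factor $2$ of $a_jt^{d_j}$ for some $a_j>0$ and $d_j\in\{0,1\}$. The set $J=\{j:d_j=1\}$ grows strictly from one piece to the next.

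If $J$ is empty, the gap varies by a constant factor on the piece. Suppose that two pairs have different numbers of coordinates in $J$. The ratio of their products stays in $[\beta^2/n,\,n/\beta^2]$, so $t$, and hence the gap, varies by a factor $\Gamma^{O(1)}$. Pieces of these two kinds receive $O(n\log\Gamma)$ iterates in total.

At most two pieces remain, and on each of them $J$ has a degree $d\in\{1,2\}$. Consider such a piece $[t_0,t_1]$, where $t_0>0$. Rescale coordinate $j$ by $1/a_j$, which changes no relative quantity. By Lemma 2.3(c), an iterate $z$ assigned to $w(t)$ satisfies
$$z_j\approx t\quad(j\in J),\qquad z_j\approx1\quad(j\in\bar J),\tag{4.1}$$
where $\bar J$ is the complement of $J$. Its gap is $\approx g_*t^d$, with $g_*$ depending only on the piece.

*Critical values.* Choose an orthonormal basis $f^1,\dots,f^n$ of the rescaled space $\mathcal L$ that diagonalizes the form $\|f_J\|^2$. The vectors $f^l_J$ are mutually orthogonal, and so are the vectors $f^l_{\bar J}$. Put
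$$\lambda_l=\|f^l_J\|/\|f^l_{\bar J}\|\in[0,\infty].$$
Call $t_0$ and the finite positive $\lambda_l$ *critical*. Let $\Lambda=\Gamma^C$ for a sufficiently large constant $C$. The exponents hidden in $\lesssim$ below do not depend on $C$.

There are $O(n\log\Gamma)$ iterates whose $t$ is within a factor $\Lambda$ of a critical value. Call the other iterates on the piece *regular*. We show that there are at most $n+1$ of them.

*Progress from a regular iterate.* Let $z$ be regular, and let $\lambda$ be the largest critical value below its $t$. Then $t_0\le\lambda\le t/\Lambda$. Write $w(t_0)-z=f'+f''$, where $f'$ uses the basis vectors with $\lambda_l\ge\Lambda t$ and $f''$ uses those with $\lambda_l\le\lambda$. Orthogonality and (4.1) give $\|f'_J\|\lesssim t$ and $\|f''_{\bar J}\|\lesssim1$. Therefore $\|f'_{\bar J}\|\lesssim1/\Lambda$ and $\|f''_J\|\lesssim\lambda$. The point $z'=z+f'=w(t_0)-f''$ thus satisfies
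$$|z_j'/z_j|\lesssim\lambda/t\le1/\Lambda\quad(j\in J),\qquad|z'_j/z_j-1|\lesssim1/\Lambda\quad(j\in\bar J).\tag{4.2}$$

By (4.2), the direction $f'/d$ solves (2.2) for some $h$ with $\|h+e\|_\infty\lesssim1/\Lambda$. By linearity and Lemma 2.3(a), the direction computed in Step 1 has relative components $-1/d$ on $J$ and $0$ on $\bar J$, up to an error $\lesssim1/\Lambda$. Hence Step 1 finds exactly $J$. Also by (4.2), the value of (3.1) satisfies $\rho/\sigma\lesssim\lambda/t$, so the long step is taken.

After this main iteration, either the algorithm stops or the gap is $\lesssim g_*\lambda^d$. Every later iterate on this piece therefore has parameter at most $\Lambda\lambda$. If such an iterate is regular, its parameter is below $\lambda$. So different regular iterates have different values $\lambda$, and there are at most $n+1$ of them. □

For $\kappa=0$ the number of steps has the same order as the LO bound of [12].

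## 5. Triangular problems with an obstacle

We define LCPs by equations of the form $s_i=x_i+(\text{an affine function of earlier variables})$. The resulting matrix is unit lower triangular.

A *core* consists of the following data.

- A first layer of pairs with equations $s_i=x_i$. We put $\xi=x_1$ and $c=2\xi-1$.
- A second layer of pairs, in which $s_i-x_i$ is an affine function of the first-layer variables.
- Affine functions $\ell_1,\dots,\ell_r$ of the variables of both layers, called *tests*.
- A positive starting solution with all products equal to $1$ and with test values $\ell_j^0\le0$.

Given $k\ge1$, we append $r$ *gate* pairs $(x^{\rm g}_j,s^{\rm g}_j)$ and then $k+1$ *chain* pairs $(x^{\rm c}_i,s^{\rm c}_i)$, $0\le i\le k$. Let $n$ be the total number of pairs. Let $W\ge10n$ be an integer that bounds the sum of the absolute coefficients, constant included, of each affine function in the core. Put
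$$A=W^3,\qquad A_i=2^{k-i}A,\qquad G=2^{k+1}A.$$

The appended pairs start at $s^{\rm g}_j=G(1-3\ell^0_j)$ and $s^{\rm c}_i=A_i$, with $x=1/s$. For an appended variable $x$ with starting value $x^0$, write $\tilde x=x-cx^0$. The new equations are
$$s^{\rm g}_j=G(1-3\ell_j)+\tilde x^{\rm g}_j,\qquad s^{\rm c}_i=a_i+\tilde x^{\rm c}_i,\tag{5.1}$$
where
$$H=\sum_j\tilde x^{\rm g}_j,\qquad a_i=A_i-H+2\sum_{l<i}\tilde x^{\rm c}_l .$$
The starting point is feasible, and all its products are $1$. The chain is Murty's system [17] with parameter $H$, and it satisfies
$$a_0=A_0-H,\qquad a_{i+1}=s^{\rm c}_i+\tilde x^{\rm c}_i-A_{i+1}.\tag{5.2}$$

A point of $\mathcal F^+$ is *moderate* if $p_{\max}\le W$. It is *safe* if all tests are at most $0$, and *forbidden* if some test is at least $1$.

At a moderate point $|c|\le W$. Since appended variables have $x^0\le1/A$, they satisfy $|x-\tilde x|\le W^{-2}$ there. If the point is also safe, we apply (5.1) first to the gates and then to the chain, and obtain
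$$s^{\rm g}_j\ge G/2,\qquad |H|\le1,\qquad s^{\rm c}_i\ge A/2,\qquad x^{\rm g}_j,\,x^{\rm c}_i\le2W^{-2}.\tag{5.3}$$

**Lemma 5.1.** A polygonal curve of moderate points that joins a safe point to a forbidden point has at least $2^k$ segments.

**Proof.** Define $f_0(H)=A_0-H$ and $f_{i+1}=|f_i|-A_{i+1}$. By induction, $f_i(2jA_i)=(-1)^jA_i$ for $0\le j\le2^i$, and $f_i$ is affine between these points.

At a moderate point every pair has $\min\{x,s\}\le\sqrt W$. Thus $s^{\rm c}_i+\tilde x^{\rm c}_i$ differs from $|a_i|$ by at most $2\sqrt W+2W^{-2}\le W$. By (5.2),
$$|a_k-f_k(H)|\le kW<A.$$

At the safe end, (5.3) gives $H\le1$ and $a_k>0$. At the forbidden end some $\tilde x_j^{\rm g}$ is at least $2G$, so $H\ge G$. Hence $H$ takes the values $2jA$, $j=1,\dots,2^k$, in this order, and $a_k$ has sign $(-1)^j$ at these points. The curve therefore has $2^k$ consecutive stretches over which $a_k$ alternately falls and rises. Since $a_k$ is monotone on each segment, the claim follows. □

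The next bound does not involve the large factor $G$.

**Lemma 5.2.** At a safe moderate point with $p_{\max}\le Wp_{\min}$, the solution of (2.2) satisfies $\|\Delta z/z\|_\infty\le W^6\|h\|_\infty$.

**Proof.** Let $\|h\|_\infty\le1$. For one pair put $\omega=\max\{|\Delta x/x|,|\Delta s/s|\}$. From (2.2),
$$(x+s)\frac{\Delta s}s=\Delta s-\Delta x+xh,\qquad(x+s)\frac{\Delta x}x=\Delta x-\Delta s+sh.$$
Hence
$$\omega\le1+\frac{|\Delta s-\Delta x|}{x+s}.\tag{5.4}$$

In the first layer this gives $\omega\le1$. In particular $|\Delta c|\le W$, and $|x^0\Delta c|\le W^{-2}$ for appended variables.

In the second layer $|\Delta s-\Delta x|\le W\sqrt{p_{\max}}$ and $x+s\ge2\sqrt{p_{\min}}$, so $\omega\le W^2$. Every core variable is at most $W^{3/2}+2\sqrt W\le W^2$. Therefore $|\Delta\ell_j|\le W^5$.

For a gate, (5.1), (5.3) and (5.4) give $\omega\le6W^5+2\le W^6$.

For the chain we use induction. If all earlier appended pairs have $\omega\le W^6$, then (5.3) gives $|\Delta\tilde x|\le3W^4$ for each of them. The next pair then has $|\Delta s-\Delta x|\le6nW^4+1\le W^5$, so $\omega\le1+2W^2\le W^6$. □

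**Lemma 5.3.** The matrix of the problem belongs to $P_*(\kappa)$ for $\kappa=4^kW^{13}$.

**Proof.** Take $\Delta z\in\mathcal L$ whose positive products $\Delta x_i\Delta s_i$ sum to at most $1$. Every pair then satisfies
$$|\Delta x|+|\Delta s|\le|\Delta s-\Delta x|+2.$$
The changes are thus at most $1$ in the first layer and at most $2W$ in the second. So $|\Delta\ell_j|\le2W^2$, and $|x^0\Delta c|\le1$ for appended variables. It follows that $|\Delta\tilde x^{\rm g}_j|\le7GW^2$ and $|\Delta a_0|\le7nGW^2$. By (5.1) and (5.2), $|\Delta a_{i+1}|\le|\Delta a_i|+4$.

Hence every pair has $|\Delta s-\Delta x|\le GW^3$. The negative products sum in absolute value to at most $nG^2W^6/4\le4^kW^{13}$. By homogeneity, (2.1) follows. □

## 6. Large steps against narrower neighbourhoods

We recall Algorithm 2 of [7]. It keeps an estimate $\tilde\kappa$, initially $1$, and uses
$$\gamma=\frac{1-\beta}{5((1+4\tilde\kappa)n+1)}.$$
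From an iterate in $\mathcal D_\varphi(\beta)$, the predictor follows the solution of (2.2) with $h=-e$ for as long as the segment stays in $\mathcal D_\varphi((1-\gamma)\beta)$. The direction in [7] is twice this one, which only rescales the steplength.

If the point reached is outside $\mathcal D_\varphi(\beta)$, the corrector solves (2.2) with $h=2(e/\sqrt u-e)$ and selects a steplength that leads into $\mathcal D_\varphi(\beta)$. If there is none, the iteration is *rejected*: $\tilde\kappa$ is doubled and the previous iterate is restored.

We restrict the corrector steplength to $[0,1]$, and call the resulting method *the PC IPA*. In [7] the steplength is chosen to minimize the gap. Our analysis allows any admissible choice in $[0,1]$.

**Lemma 6.1.** Fix $\beta\in(0,1)$ and let $K_0\ge1$. Suppose that $\|\Delta z/z\|_\infty\le K_0\|h\|_\infty$ holds in (2.2) at the point where a step of the PC IPA begins.

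(a) A predictor step multiplies the gap by at most $1-\sqrt\gamma/(4K_0)$.

(b) A corrector step does not increase the gap.

(c) The corrector finds a steplength whenever $\gamma\le\gamma_0:=\big(\beta(1-\beta)/(32K_0)\big)^2$.

**Proof.** (a) At steplength $t$ the products are $p_i(1-t+t^2\omega_i)$ with $|\omega_i|\le K_0^2$. For $t\le\sqrt\gamma/(2K_0)$ the point is positive, and
$$u_i(t)\ge\beta^2\,\frac{1-t-t^2K_0^2}{1-t+t^2K_0^2}\ge\beta^2(1-4t^2K_0^2)\ge\beta^2(1-\gamma)^2 .$$
So the steplength is at least $\sqrt\gamma/(2K_0)$. It is at most $2$ by positivity, and each product is at most $p_i(1-t/2)^2$.

(b) Put $v=\sqrt u$ and $\mu=g/n$. At steplength $t$, the $i$th product is at most
$$p_i(1+th_i/2)^2=\mu\big((1-t)v_i+t\big)^2.$$
Since $\|v\|=\|e\|=\sqrt n$, these bounds sum to at most $n\mu$ for $t\in[0,1]$.

(c) Here $v\ge(1-\gamma)\beta e\ge\beta e/2$, so $\|h\|_\infty\le4/\beta$. Put $K_1=4K_0/\beta$ and $t=(1-\beta)/(8K_1^2)$, so that $\gamma_0=t(1-\beta)/8$. The point at steplength $t$ is positive, and its products are at least $\mu v_i^2F_i$, where
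$$F_i=1+th_i-t(1-\beta)/8.$$
By (b), it suffices to show $v_i^2F_i\ge\beta^2$. Let $\beta_1=(1+\beta)/2$.

If $v_i\le\beta_1$, then $h_i\ge1-\beta$ and $F_i\ge1+4\gamma$. The claim follows from $(1-\gamma)^2(1+4\gamma)\ge1$.

If $v_i>\beta_1$, then $h_i\ge-2$ gives $F_i\ge1-3t\ge\beta_1$. The claim follows from $\beta_1^3\ge\beta^2$. □

**Theorem 6.2.** Fix $0<\beta<\beta'<1$, and put $\varepsilon_0=1/(4(1-\beta^2))$. For every sufficiently large $k$ there is an LCP of dimension $n=\Theta(k)$ with a central starting point of gap $n$. Its data are rational with encoding length $n^{O(1)}$, and its matrix is unit lower triangular and belongs to $P_*(\kappa)$ for $\kappa=4^kn^{52}$. It has the following properties.

(i) $T(\mathcal D_\varphi(\beta),\varepsilon_0)=1$.

(ii) $T(\mathcal D_\varphi(\beta'),\varepsilon)\ge2^k=\sqrt\kappa/n^{26}$ for every $\varepsilon\in(0,\varepsilon_0]$.

(iii) The PC IPA with parameter $\beta$ and corrector steplengths in $[0,1]$ reaches gap at most $\varepsilon_0$ in $O(\log n)$ iterations. For $\varepsilon\in(0,\varepsilon_0]$, it reaches gap at most $\varepsilon$ in $n^{O(1)}\log(2\varepsilon_0/\varepsilon)$ iterations.

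**Proof.** Put $b=\beta^2$. Choose a positive integer $C$ with $b_1:=\beta'^2C/(C+1)>b$, and rational constants $Y_1,Y_2$ with
$$\frac b{4(1-b)}<Y_1<Y_2<Y_3:=\frac{b_1}{4(1-b_1)}.$$
Let $m=C(k+4)$, $n=m+k+4$ and $R=n^2$.

The first layer of the core is the single pair $x_1=s_1=\xi$. The second layer is
$$s_i=x_i+R-\frac cR\quad(2\le i\le m+1),\qquad s_{m+2}=x_{m+2}-Rc+\frac1R .$$
The first $m$ of these pairs start at $(1/R,R)$, and the last one starts at $(R,1/R)$. There is one test,
$$\ell=\frac{Y-Y_1}{Y_2-Y_1},\qquad\text{where}\quad Y=R\sum_{i=2}^{m+1}x_i+\frac c2-\Big(m+\frac12\Big)\frac{x_{m+2}}R .$$
At the start $Y=0$, so $\ell<0$. For large $k$ we may apply Section 5 with $W=n^4$, and Lemma 5.3 gives the stated $\kappa$. Below, $o(1)$ refers to $k\to\infty$.

*Points with small gap are safe.* Let $z\in\mathcal F^+$ have gap at most $\varepsilon_0$. Then $c=O(1)$, so $s_i\ge R(1-o(1))$ for $2\le i\le m+1$. Also $c/2=\xi-1/2\le\xi^2-1/4$. Therefore
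$$Y\le\sum_{i=1}^{m+1}p_i-\frac14+o(1)\le\frac b{4(1-b)}+o(1)\le Y_1.\tag{6.1}$$

*Proof of (i).* For $0\le t<1$, set $\xi=1-t/2$, so that $c=1-t$. For all $i\ge2$, set $x_i=(1-t)x_i^0$ and $s_i=s_i^0$. The core equations hold, $Y=0$, and every $\tilde x$ vanishes. Hence this ray is feasible. Its direction solves (2.2) with $h=-e$, so it is the predictor ray.

Along the ray, the first product is $1-t+t^2/4$ and all other products are $1-t$. For $0<\hat b\le b$, the condition $u\ge\hat be$ thus reads
$$n(1-t)(1-\hat b)\ge\hat b\,t^2/4.$$
It holds exactly on an interval $[0,t_*]$ with $t_*<1$. The gap at $t_*$ is
$$n(1-t_*)+\frac{t_*^2}4=\frac{t_*^2}{4(1-\hat b)}\le\varepsilon_0.\tag{6.2}$$
Taking $\hat b=b$ proves (i).

*Proof of (ii).* In $\mathcal D_\varphi(\beta')$ we have $\sum_{i=2}^{m+1}p_i\ge b_1g$, and hence $\xi^2\le(1-b_1)g$. A trajectory that ends with gap at most $\varepsilon_0$ therefore ends with $\xi<1/2$. Consider its part from the last point with $\xi=1/2$ onwards. On this part $g\le n/(4\beta'^2)$, so all points are moderate. Its end is safe by (6.1).

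At the beginning of this part, $c=0$ and $g\ge1/(4(1-b_1))$. Thus $\sum_{i=2}^{m+1}p_i\ge Y_3$. For these indices $p_i=Rx_i+x_i^2$, so
$$Rx_i\ge p_i(1-p_i/R^2)=p_i(1-o(1)).$$
Moreover $x_{m+2}<s_{m+2}$, so $x_{m+2}\le\sqrt g=O(\sqrt n)$. Hence $Y\ge Y_3-o(1)\ge Y_2$, and the point is forbidden. Lemma 5.1 proves (ii).

*Proof of (iii).* By (6.1) and Lemma 5.2, the hypothesis of Lemma 6.1 holds with $K_0=W^6$ at every point of $\mathcal D_\varphi(\beta/2)$ with gap at most $\varepsilon_0$. By (6.2), a predictor step from $z^0$ ends at such a point, whatever the value of $\gamma$. By Lemma 6.1(a) and (b), every step that does not begin at $z^0$ begins at such a point.

By Lemma 6.1(c), a rejection can occur only while $\gamma>\gamma_0$. Doubling $\tilde\kappa$ reduces $\gamma$ by a factor of at most $2$. Hence there are $O(\log n)$ rejections in total, and $1/\gamma\le n^{O(1)}$ throughout. The first accepted iteration ends with gap at most $\varepsilon_0$. Each later accepted iteration multiplies the gap by at most $1-n^{-O(1)}$. □

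If $\tau<1-\beta^2$, we can take $\beta'=\sqrt{1-\tau}$. Then (ii) applies to every IPA whose steps stay in $\mathcal N_2(\tau)$, whatever directions it uses. For the value $\beta=0.1$ used in the experiments of [7], this covers all $\tau<0.99$. In particular, the exponent $1/2$ in Theorem 4.1 cannot be lowered.

## 7. Hardness of finding short trajectories

Theorem 6.2 leaves open whether an IPA that may use the whole wide neighbourhood can come close to the best trajectory. We show that it cannot do so efficiently unless $\mathrm P=\mathrm{NP}$, even when it is compared only with trajectories in $\mathcal N_2(\tau)$.

Let $\Phi$ and $\Psi$ be formulas in conjunctive normal form on $N$ Boolean variables. Each clause has at most three literals, on distinct variables. Assume that the all-false assignment satisfies $\Phi$. A *witness of length $D$* is a sequence of $D$ single-variable flips with three properties: it starts at the all-false assignment, it visits only solutions of $\Phi$, and it ends at a solution of $\Psi$. Let $S$ be $N$ plus the total number of clauses.

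If $\Phi$ is empty, the existence of a witness is the satisfiability of $\Psi$. This is NP-complete, and a shortest witness has $D\le N$.

In general the existence of a witness is PSPACE-hard, and a shortest witness has $D<2^N$. Indeed, Gopalan et al. [18] proved that it is PSPACE-complete to decide whether two given solutions of such a formula $\Phi$ are joined by flips through solutions. We negate variables so that the first solution is all-false, and let $\Psi$ consist of the unit clauses that describe the second.

**Lemma 7.1.** Fix $\beta,\tau\in(0,1)$ and $\varepsilon\in(0,1/4]$. From $\Phi$, $\Psi$ and $k$, one can construct in time polynomial in $S+k$ a rational LCP with a central starting point and dimension $S\le n\le2S+k+3$. Its matrix is unit lower triangular and belongs to $P_*(4^kW^{13})$, where $W=O(n^2)$. Moreover:

(a) If a witness of length $D$ exists, then $T(\mathcal N_2(\tau),\varepsilon)\le(D+1)W^8$.

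(b) If no witness exists, then $T(\mathcal D_\varphi(\beta),\varepsilon)\ge2^k$.

**Proof.** Let $R=Cn$ and $W=3R^2$, where $C$ is a large integer depending only on $\beta,\tau,\varepsilon$. The first layer has the variables $\xi,\eta_1,\dots,\eta_N$, all starting at $1$. The second layer has pairs $(y_i,\bar y_i)$, starting at $(1/R,R)$, with
$$\bar y_i-y_i=R-\frac1R-R^2(\eta_i-\xi).\tag{7.1}$$
The *value* of the $i$th positive literal is $y_i$, and the value of its negation is $\bar y_i$. For a clause $E$, let $V_E$ be the sum of the values of its literals. The tests are
$$\xi-1,\qquad2-\frac{8V_E}R\quad(E\in\Phi),\qquad4(1-\xi)-\frac{8V_E}R\quad(E\in\Psi).$$
Every clause of $\Phi$ contains a negative literal, so all tests are nonpositive at the start. We apply Section 5, and Lemma 5.3 bounds the handicap.

(a) We first define a curve with $D+1$ phases. In each phase, $(\xi,\eta)$ moves linearly during one unit of time. All pairs outside the first layer are given the product $\xi^2$. The triangular equations then determine them one after another as smooth positive functions of time.

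Represent false by $\eta_i-\xi=0$ and true by $\eta_i-\xi=2/R$. By (7.1), the true literal then has value at least $R/2$. In the first $D$ phases, keep $\xi=1$ and perform the flips of the witness. In the last phase, keep all differences $\eta_i-\xi$ fixed and lower $\xi$ to $\xi_*=\sqrt{\varepsilon/(2n)}$.

During a flip, each clause of $\Phi$ has a true literal on a variable that is not moving, since the clause holds both before and after the flip. The tests of $\Psi$ are nonpositive while $\xi=1$. In the last phase, every clause of both formulas has a true literal. So the whole curve is safe.

All products on the curve satisfy
$$1\le\frac{p_i}{\xi^2}\le\Big(1+\frac2{R\xi_*}\Big)^2=1+O\Big(\frac1{C\sqrt{\varepsilon n}}\Big).\tag{7.2}$$
For large $C$, the final gap is thus at most $2n\xi_*^2=\varepsilon$, and Lemma 5.2 applies along the curve. The velocity of the curve solves (2.2) with $\|h\|_\infty\le2/\xi_*\le W$. Hence the logarithm of every variable changes at a rate of at most $W^7$.

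Divide each phase into $W^8$ equal parts and replace each part by its chord. On a chord, every variable is within a factor $\exp(1/W)$ of its value at the first endpoint. Let $\mu$ be the value of $\xi^2$ at that endpoint. By (7.2), all points of the chord satisfy
$$\|p/\mu-e\|=O\Big(\frac1{C\sqrt\varepsilon}+\frac{\sqrt n}W\Big),$$
which is at most $\tau/2$ for large $C$. Lemma 2.3(d) proves (a).

(b) Suppose that a trajectory in $\mathcal D_\varphi(\beta)$ with fewer than $2^k$ steps ends with gap at most $\varepsilon$. We construct a witness.

The trajectory has no forbidden point. Otherwise, up to the first such point we would have $\xi\le2$, and so $g\le4n/\beta^2\le W$. This contradicts Lemma 5.1.

It follows that $\xi<2$ throughout, and so $\min\{y_i,\bar y_i\}\le2\sqrt n/\beta\le R/24$. Call a literal *dominant* if its value exceeds the value of its negation. Every clause of $\Phi$ always has $V_E>R/8$. It therefore contains a literal of value above $R/24$, and this literal is dominant. The same holds for the clauses of $\Psi$ at any point with $\xi=1/2$. Such a point exists, because $\xi^2\le\varepsilon\le1/4$ at the end.

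At time $t$, let $\mathcal Q(t)$ be the subcube of assignments that make all dominant literals true. Its members satisfy $\Phi$ and are connected by flips. By continuity, $\mathcal Q(t')\subseteq\mathcal Q(t)$ for $t'$ near $t$. Hence the connected component of solutions of $\Phi$ that contains $\mathcal Q(t)$ is locally constant in $t$, and therefore constant.

At the start, this component contains the all-false assignment. When $\xi=1/2$, it contains a solution of $\Psi$. So a witness exists. □

In the next theorem an *instance* consists of rational data $M,q,z^0,\kappa$, where $M\in P_*(\kappa)$ is unit lower triangular and $z^0$ is central. Its encoding length is $L$. To approximate $T$ within a factor $F$ means to output a number in $[T,FT]$.

**Theorem 7.2.** Fix $\beta\in(0,1)$, $\tau\in(0,1-\beta^2]$, a rational $\varepsilon\in(0,1/4]$, $a\ge1$ and $\delta\in(0,1/2)$. Write $T_{\rm w}=T(\mathcal D_\varphi(\beta),\varepsilon)$ and $T_{\rm s}=T(\mathcal N_2(\tau),\varepsilon)$.

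(i) Approximating either $T_{\rm w}$ or $T_{\rm s}$ within a factor $L^a(1+\kappa)^{1/2-\delta}$ is NP-hard, even on instances with $\kappa$ bounded by a suitable polynomial in $n$.

(ii) Without a bound on $\kappa$, the same task is PSPACE-hard. So is approximation within a factor $2^{(1-\delta)n}$.

(iii) Suppose that an algorithm follows a trajectory in $\mathcal D_\varphi(\beta)$ and computes its first $j$ steps in time polynomial in $L$, $\kappa$ and $j$. If on every instance it reaches gap at most $\varepsilon$ within
$$(L\,T_{\rm s})^a(1+\kappa)^{1/2-\delta}$$
steps, then $\mathrm P=\mathrm{NP}$.

**Proof.** We have $T_{\rm w}\le T_{\rm s}$, so both parts of Lemma 7.1 apply to both quantities. The constructed instances have $L\le n^{O(1)}$ and $\kappa=4^kW^{13}$.

For (i) and (iii), let $\Phi$ be empty and take $k=\lceil C'\log_2S\rceil$ for a constant $C'$. For large $S$ we have $n\le4S$, and $\kappa$ is polynomial in $n$. Put $U=(N+1)W^8$. Then
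$$(LU)^a(1+\kappa)^{1/2-\delta}\le S^{a'}2^{(1-2\delta)k},\tag{7.3}$$
where the constant $a'$ does not depend on $C'$. Choose $C'>a'/(2\delta)$, so that the right-hand side is below $2^k$.

If $\Psi$ is satisfiable, then $T_{\rm w}\le T_{\rm s}\le U$. Otherwise both quantities are at least $2^k$. By (7.3), an approximation as in (i) is below $2^k$ exactly when $\Psi$ is satisfiable. Likewise, an algorithm as in (iii) reaches gap at most $\varepsilon$ in fewer than $2^k$ steps exactly when $\Psi$ is satisfiable. These steps can be computed in time polynomial in $S$.

For (ii), take general $\Phi$ and $k=S^2$, so that $n=k+O(S)$. If a witness exists, both quantities are at most $2^NW^8=2^{O(S)}$. Otherwise both are at least $2^k$. Each of the two approximation factors is at most $2^{(1-\delta)k+O(S)}$, so either approximation separates the two cases for large $S$. □

## 8. Conclusions and further research

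For trajectories from a central point, the largest possible advantage of a wide neighbourhood of fixed width over a narrow one is $\sqrt{1+\kappa}$, up to factors polynomial in $n$ and $\log(2+\kappa)$. The advantage can be exponential in the dimension. Any fixed change of $\beta$ can decide whether a trajectory of polynomial length exists. Unless $\mathrm P=\mathrm{NP}$, no IPA with polynomial-time steps always comes within a polynomial factor of the shortest trajectory. Under the same assumption, no quantity computable in polynomial time predicts the least number of steps within a polynomial factor.

Several questions remain. We have not optimized the powers of $n$, and we have measured the work of Algorithm 1 in Newton systems and LO problems rather than in bit operations. Triangular matrices with positive diagonal can be made monotone by row scaling [4], so it would be useful to know whether Theorems 6.2 and 7.2 have versions that survive every rescaling. It would also be interesting to find natural matrix classes with large handicap, for instance one containing the test matrix of [7], on which nearly shortest trajectories can be computed efficiently.
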